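# Distributed Linear Quadratic Optimal Control: The Price of Computing Linear Gains Locally

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how much performance is lost when single integrator agents compute their consensus gains locally. We use the neighborhood-average cost functional of Jiao, Trentelman and Camlibel, and compare with the centrally optimized diffusive gain, in the worst case over all initial states and all connected undirected graphs of maximum degree at most $\Delta$. The protocols considered are anonymous and linear in relative states, and their gains depend only on the graph within an arbitrary fixed radius. The gains may be constant, periodic, sampled, or stable filters. In this class, the best cost ratio is $\Theta(\Delta^{1/3})$ if the agents know $\Delta$. If they do not, the ratio $O(\Delta/\log^2\Delta)$ can be achieved, and every protocol has ratio $\Omega(\Delta/\log^2\Delta)$ for infinitely many $\Delta$. Both upper bounds are attained by explicit static nearest neighbor laws. The protocol of Jiao, Trentelman and Camlibel has ratio $\Theta(\Delta)$ for every fixed choice of its parameters. If we compare with the unconstrained LQ optimum instead, then its ratio is again $\Theta(\Delta)$, and no protocol in the class has a smaller order.

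## I. Introduction

In distributed linear quadratic (LQ) control, a group of agents must reach consensus by feedback of relative states, while keeping a global quadratic cost small. For single integrators the best common diffusive gain is known explicitly [1], [2]. It depends on the whole graph and on all initial states, so a supervisor is needed to compute it.

Jiao, Trentelman and Camlibel [1] proposed to remove the supervisor. Their cost functional penalizes the deviation of each agent from the average over its neighborhood, and each agent obtains its gain from a discounted problem of tracking a sample of that average. They proved that the network reaches consensus. They also pointed out that the resulting behavior is suboptimal, but did not quantify the loss.

Two questions thus remain: how large is the loss, and how much of it can be avoided by a better local computation? We answer both, up to constant factors, for a class of linear protocols that contains the one in [1]. The answer depends strongly on whether the agents are given one global number, namely an upper bound on the node degrees.

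Several lines of work are related to these questions. In [3], distributed controllers with a guaranteed cost were designed from bounds on the Laplacian eigenvalues. A decentralized design was developed in [4] by approximating the cost functional, with a proof of consensus and a numerical study. To our knowledge, no worst-case cost ratio was known for the problem of [1]. The competitive ratio of a design method with limited model information was introduced in [5] and studied further in [6]. These papers treat discrete-time plants with privately known parameters, and we borrow their performance measure. In [7] and [8], controllers of limited range were shown to be nearly optimal under uniform stabilizability and detectability. These results do not apply here, because the detectability assumption fails for consensus costs. Limitations of local relative feedback on tori, in terms of network size, were established in [9]. In our problem the loss is bounded independently of the size, and is governed by the node degrees.

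Our lower bounds use some familiar ideas. Anonymous agents with the same view must act alike [10]. Adding an edge between nodes at which a Laplacian eigenvector has equal values preserves that eigenvector [11]. Long chains of agents can be described by differential equations [12], which we couple through the Kirchhoff conditions of a metric graph [13]. We derive these conditions from the cost bound itself, so that nothing needs to be known about the gains near the junction.

The class of *local protocols* is given in Definition 1. They are anonymous, linear in relative states and of finite radius. Their gains are periodic (possibly constant or sampled) or stable filters, and do not depend on the initial state. For graphs of maximum degree at most $\Delta$, our contributions are the following.

1. We give a static local protocol that uses $\Delta$ and costs at most $\frac32(\Delta+1)^{1/3}$ times as much as the optimal diffusive gain. For $\Delta\ge4$, no local protocol guarantees a factor below $\frac1{19}(\Delta+1)^{1/3}$.
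2. We give a static local protocol that does not use $\Delta$ and guarantees a factor $O(\Delta/\log^2\Delta)$. No single local protocol guarantees $o(\Delta/\log^2\Delta)$.
3. We show that the protocol of [1] loses a factor $\Theta(\Delta)$. The lower bound is uniform in the sampling period and the discount factor.
4. We show that, relative to the unconstrained LQ optimum, the best factor for local protocols is $\Theta(\Delta)$, and that all three protocols attain this order.

Section II formulates the problem. The two new protocols are analyzed in Section III. In Section IV we construct the networks for the lower bounds, and in Section V we derive the constraints that they impose on the gains. Section VI contains the main theorems. An example is worked out in Section VII, and Section VIII concludes the paper.

### Notation

Network graphs are finite, simple, undirected and connected, with $N\ge2$ nodes. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. We write $D$ for the degree matrix, $L$ for the Laplacian, $\mathbf 1$ for the vector of ones, and
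$$B:=(D+I)^{-1}.$$
The $\rho$-ball around a node is the subgraph induced by the nodes at distance at most $\rho$ from it. Matrix inequalities refer to the positive semi-definite order. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, or the $L^2$ norm of a function on $[0,1]$. The space $H^2(0,1)$ consists of the functions with square integrable second derivative.

## II. Local Protocols and Their Competitive Ratio

In this section we recall the centralized problem and define what it means to compute locally.

Consider the agents $\dot x=u$, $x(0)=x_0\in\mathbb R^N$. The difference between $x_i$ and the average of the states in $\mathcal N_i\cup\{i\}$ equals $(BLx)_i$. The cost functional of [1] is therefore
$$J=\int_0^\infty q\|BLx(t)\|^2+r\|u(t)\|^2\,dt,\qquad q,r>0. \tag{1}$$
We take $q=r=1$. The general case follows by rescaling time, which multiplies the inputs by $\sqrt{q/r}$ and all costs by $\sqrt{qr}$.

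The diffusive law $u=-gLx$ with $g>0$ has cost $X/g+gY$, where
$$X:=\int_0^\infty\|BLe^{-\tau L}x_0\|^2d\tau,\qquad Y:=\int_0^\infty\|Le^{-\tau L}x_0\|^2d\tau=\tfrac12x_0^\top Lx_0 .$$
A supervisor who knows $L$ and $x_0$ minimizes over $g$, as in [1, Section III], and obtains
$$J_c=2\sqrt{XY}.$$
If all degrees are at most $\Delta$, then $(\Delta+1)^{-1}I\le B\le\frac12I$. Hence
$$Y\le(\Delta+1)\sqrt{XY},\qquad X\le\tfrac12\sqrt{XY}. \tag{2}$$

We will also consider the minimum $J^*\le J_c$ of (1) over all inputs. By free endpoint LQ theory [14], $J^*=x_0^\top Px_0$, where $P$ is the positive semi-definite solution of the Riccati equation $P^2=LB^2L$. Monotonicity of the matrix square root and the Cauchy–Schwarz inequality give
$$\frac{x_0^\top Lx_0}{\Delta+1}\le J^*\le\|x_0\|\,\|BLx_0\|. \tag{3}$$

Next, we describe the admissible gains. Given $T>0$, a *gain operator* acts on a scalar signal $\eta$ by
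$$(\mathcal K\eta)(t)=\kappa_1(t)\eta(t)+\kappa_2(t)\eta\big(T\lfloor t/T\rfloor\big)+\int_0^t\kappa_3(t-\tau)\eta(\tau)\,d\tau .$$
Here $\kappa_1$ and $\kappa_2$ are bounded, piecewise continuous and $T$-periodic, and $\kappa_3$ is absolutely integrable on $[0,\infty)$. The *mean* of $\mathcal K$ is
$$\overline{\mathcal K}:=\frac1T\int_0^T(\kappa_1+\kappa_2)\,dt+\int_0^\infty\kappa_3\,dt .$$

**Definition 1.** A *local protocol* consists of an integer radius $\rho\ge1$, a period $T>0$, and a rule that assigns to each network graph a control law
$$u_i=\sum_{j:\ 1\le\operatorname{dist}(i,j)\le\rho}\mathcal K_{ij}(x_j-x_i),$$
where the $\mathcal K_{ij}$ are gain operators. The rule must have the following property. If an isomorphism from the $\rho$-ball around $i$ to the $\rho$-ball around $i'$, in the same or another graph, maps $i$ to $i'$ and $j$ to $j'$, then $\mathcal K_{ij}=\mathcal K_{i'j'}$.

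Thus the agents have no identifiers, and each computes its gains from the part of the graph that it sees. The gains need not be positive or symmetric.

**Definition 2.** The *competitive ratios* of a local protocol are
$$\mathcal R(\Delta):=\sup\frac{J}{J_c},\qquad \mathcal R^*(\Delta):=\sup\frac{J}{J^*}.$$
Here $J$ is the cost of the protocol, and the suprema are taken over all network graphs of maximum degree at most $\Delta$ and all $x_0\notin\operatorname{im}(\mathbf 1)$.

Clearly $\mathcal R(\Delta)\le\mathcal R^*(\Delta)$. If the agents know a degree bound, a different protocol may be chosen for each $\Delta$. Otherwise, one protocol must serve for all $\Delta$.

The protocol of [1] is $u(t)=-\gamma\big(x(t)-(I-BL)x(kT)\big)$ for $t\in[kT,(k+1)T)$. The number $\gamma>0$ is determined by the weights and the discount factor. Solving over one period gives, for $0\le\tau<T$,
$$x(kT+\tau)=\big(I-(1-e^{-\gamma\tau})BL\big)x(kT),\qquad u(kT+\tau)=-\gamma e^{-\gamma\tau}BLx(kT). \tag{4}$$
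This is a local protocol of radius one.

## III. Two Locally Computed Protocols

In this section we establish the upper bounds. Both protocols have the form $u=-CLx$, with $C=\operatorname{diag}(C_1,\dots,C_N)$ constant.

**Lemma 1.** *Let $C$ be diagonal with $B^2\le C\le I$. Then $u=-CLx$ achieves consensus, and*
$$\int_0^\infty(Lx)^\top C(Lx)\,dt=Y. \tag{5}$$
*If all degrees are at most $\Delta$, then also $J\le(\Delta+1)J^*$.*

*Proof.* The matrix $CL$ is similar to the positive semi-definite matrix $C^{1/2}LC^{1/2}$, and its kernel is $\operatorname{im}(\mathbf 1)$. Hence $x(t)$ converges exponentially to a multiple of $\mathbf 1$. Integrating $\frac{d}{dt}\frac12x^\top Lx=-(Lx)^\top C(Lx)$ gives (5). Since $B^2\le C$ and $C^2\le C$, we get $J\le2Y$. Now apply (3). ∎

Suppose first that the agents know $\Delta$. We propose
$$u_i=\left(\frac1{(\Delta+1)^{2/3}}+\frac1{(d_i+1)^2}\right)\sum_{j\in\mathcal N_i}(x_j-x_i). \tag{6}$$
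The second term of the gain is the weight of $(Lx)_i^2$ in the cost. The key to the next proof is that adding this particular term to a common gain can never increase the state cost.

**Proposition 2.** *For every $\Delta\ge1$, protocol (6) achieves consensus and satisfies*
$$\mathcal R(\Delta)\le\tfrac32(\Delta+1)^{1/3},\qquad\mathcal R^*(\Delta)\le\Delta+1.$$

*Proof.* We have $C=gI+B^2$ with $g=(\Delta+1)^{-2/3}<\frac34$, so Lemma 1 applies. It remains to bound $\mathcal R(\Delta)$. Let $S:=\int_0^\infty\|BLx\|^2dt$. By (5), $S\le Y$.

Put $y(t):=e^{-gLt}x_0$ and $e:=x-y$. Then $e(0)=0$ and $\dot e=-gLe-B^2Lx$, so
$$\frac{d}{dt}\tfrac12e^\top Le\le-(BLe)^\top BLx .$$
Integration gives $\int_0^\infty(BLe)^\top BLx\,dt\le0$. Consequently,
$$S\le\int_0^\infty(BLy)^\top BLx\,dt\le\sqrt{X/g}\,\sqrt S .$$
Thus $S\le X/g$. Together with $S\le Y$, this yields $S\le\sqrt{XY/g}$.

Finally, $C^2=gC+gB^2+B^4\le gC+B^2$. By (5), the control cost is at most $gY+S$. Using (2), we find
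$$J\le gY+2S\le\big(g(\Delta+1)+2g^{-1/2}\big)\sqrt{XY}=\tfrac32(\Delta+1)^{1/3}J_c .\qquad∎$$

If no degree bound is available, we propose instead
$$u_i=\frac1{\log_2^2(d_i+1)}\sum_{j\in\mathcal N_i}(x_j-x_i). \tag{7}$$

**Proposition 3.** *Protocol (7) achieves consensus and satisfies, for all $\Delta\ge1$,*
$$\mathcal R(\Delta)\le\frac{50(\Delta+1)}{\log_2^2(\Delta+1)},\qquad\mathcal R^*(\Delta)\le\Delta+1.$$

*Proof.* Let $\ell_i:=\log_2(d_i+1)$. Since $1\le\ell_i\le d_i+1$, Lemma 1 applies with $C_i=\ell_i^{-2}$. To bound $\mathcal R(\Delta)$, put
$$\ell:=\log_2(\Delta+1),\qquad g:=\ell^{-2},\qquad\beta:=(\Delta+1)/\ell^2 .$$
We will use that $t^4\le21\cdot2^t$ for $t\ge0$. Indeed, the maximum of $t^42^{-t}$ is $(4/(\mathrm e\ln2))^4<21$. In particular, $\ell^2\le21\beta$.

Again let $y(t):=e^{-gLt}x_0$ and $e:=x-y$. By (2), the cost of the trajectory $y$ is
$$X/g+gY\le\big(\tfrac12\ell^2+\beta\big)\sqrt{XY}\le\tfrac{23}2\beta\sqrt{XY}. \tag{8}$$
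Define $h:=C^{-1/2}(C-gI)Ly$. From $\dot e=-CLe-(C-gI)Ly$ we obtain $h=-C^{-1/2}\dot e-C^{1/2}Le$. Since $B^2\le C\le I$, it follows that
$$\|h\|^2\ge\|\dot e\|^2+\|BLe\|^2+\frac d{dt}e^\top Le .$$
As $e(0)=0$, the cost of the trajectory $e$ is at most
$$H:=\int_0^\infty\|h\|^2dt=\int_0^\infty\sum_i\frac{(C_i-g)^2}{C_ig}\big(Le^{-\tau L}x_0\big)_i^2\,d\tau .$$
With $t_i:=\ell-\ell_i\ge0$, we have
$$\frac{(C_i-g)^2}{C_ig}=\frac{t_i^2(2+t_i/\ell_i)^2}{\ell^2}\le\frac{(1+t_i)^4}{\ell^2}\le\frac{42\cdot2^{t_i}}{\ell^2}=\frac{42\beta}{d_i+1}.$$
Hence $H\le42\beta\sqrt{XY}$ by the Cauchy–Schwarz inequality. The square root of the cost is a seminorm on trajectories. Using (8), we conclude that
$$J\le\big(\sqrt{23/2}+\sqrt{42}\big)^2\beta\sqrt{XY}\le50\beta J_c .\qquad∎$$

## IV. A Network with Three Arms

We now turn to lower bounds. Throughout this section and the next, we fix a local protocol and an integer $\Delta\ge4$. We will show that, on certain long networks, the cost of the protocol can be bounded from below in terms of a single number for each degree.

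For an integer $\delta\ge2$, the *tube* of degree $\delta$ has node set $\{1,\dots,\delta-1\}\times\mathbb Z$. The nodes with second coordinate $k$ form *layer* $k$. Each layer is a complete graph, and $(i,k)$ is also adjacent to $(i,k\pm1)$. Every node has degree $\delta$.

By Definition 1 and the symmetries of the tube, the gain that $(i,k)$ assigns to $(j,k+l)$ depends only on $|l|$ and on whether $i=j$. For $1\le l\le\rho$, let $\mathcal K_l$ be the sum of the gains that a node in layer $k$ assigns to the nodes in layer $k+l$. The layer averages of the states and inputs then satisfy
$$\bar u_k=\sum_{l=1}^\rho\mathcal K_l\big(\bar x_{k+l}-2\bar x_k+\bar x_{k-l}\big). \tag{9}$$
We call
$$c(\delta):=\sum_{l=1}^\rho l^2\,\overline{\mathcal K_l}$$
the *effective gain* at degree $\delta$.

For $\varepsilon>0$, write $A_\varepsilon\eta:=\varepsilon\int_0^\infty e^{-\varepsilon t}\eta(t)\,dt$. On slowly varying signals, a gain operator acts as its mean in the following sense.

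**Lemma 4.** *Let $\mathcal K$ be a gain operator. Let $\eta=\eta_\varepsilon$ be locally absolutely continuous signals with $\eta(0)=O(1)$ and $\int_0^\infty\dot\eta^2dt=O(\varepsilon)$ as $\varepsilon\to0$. Then $A_\varepsilon(\mathcal K\eta)-\overline{\mathcal K}A_\varepsilon\eta\to0$.*

*Proof.* By the Cauchy–Schwarz inequality, $|\eta(t)-\eta(t')|=O(\sqrt{\varepsilon|t-t'|})$. Hence $\eta(t)=O(1+\sqrt{\varepsilon t})$ and $A_\varepsilon\eta=O(1)$.

Let $\zeta_j:=e^{-\varepsilon jT}\eta(jT)$. For $t\in[jT,(j+1)T)$, both $e^{-\varepsilon t}\eta(t)$ and $e^{-\varepsilon t}\eta(jT)$ equal $\zeta_j+O(\sqrt\varepsilon\,e^{-\varepsilon jT/2})$, uniformly in $j$. Moreover, $\varepsilon\sum_je^{-\varepsilon jT/2}=O(1)$. The two periodic terms of $\mathcal K$ therefore contribute
$$\varepsilon\sum_j\zeta_j\int_0^T(\kappa_1+\kappa_2)\,dt+O(\sqrt\varepsilon)$$
to $A_\varepsilon(\mathcal K\eta)$, while $A_\varepsilon\eta=\varepsilon T\sum_j\zeta_j+O(\sqrt\varepsilon)$.

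The convolution term contributes exactly $\big(\int_0^\infty e^{-\varepsilon t}\kappa_3\,dt\big)A_\varepsilon\eta$. The factor in parentheses tends to $\int_0^\infty\kappa_3\,dt$, which proves the claim. ∎

We now construct the networks. Fix integers $2\le\delta_1\le\delta_2\le\Delta$ and a rational number $m>0$, and put $\delta_3:=2$ and $s:=m^{-2}$. Fix a positive common multiple $w$ of $\delta_1-1$ and $\delta_2-1$ such that $mw$ is an integer. For each positive integer $n$ such that $mn$ is an integer, define
$$(n_a,w_a,s_a):=(n,w,s)\quad(a=1,2),\qquad(n_3,w_3,s_3):=(mn,mw,1).$$
The graph $\mathcal G_n$ is built as follows.

- For $a=1,2,3$, *arm* $a$ consists of $w_a/(\delta_a-1)$ disjoint copies of layers $1,\dots,n_a$ of the tube of degree $\delta_a$. Each layer of the arm thus has $w_a$ nodes.
- The *junction* is a path with $w+w_3$ nodes. Its first $w$ nodes serve as layer $0$ of both arm 1 and arm 2. Its remaining nodes serve as layer $0$ of arm 3.
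- In each arm, layers $0$ and $1$ are joined by a perfect matching.

This graph is connected. Junction nodes have degree at most $4$. Nodes of arm $a$ have degree $\delta_a$, except in the last layer, where the degree is $\delta_a-1$. So all degrees are at most $\Delta$.

Let $\phi_1,\phi_2$ be continuous functions on $[0,1]$, and put $\phi_3:=0$. The initial state $x_0$ equals $\phi_a\big(k/(n_a+\frac12)\big)$ on layer $k\ge1$ of arm $a$, and zero on the junction. Denote the cost of the protocol by $J_n$. In all limits $n\to\infty$, the other parameters are kept fixed.

**Proposition 5.** *Suppose that $\Lambda:=\liminf_{n\to\infty}\frac n{2w}J_n$ is finite. Then there exist $f_1,f_2,f_3\in H^2(0,1)$ and $v\in\mathbb R$ such that*
$$f_a(0)=v,\quad f_a'(1)=0\quad(a=1,2,3),\qquad f_1'(0)+f_2'(0)+f_3'(0)=0, \tag{10}$$
$$s(f_a-\phi_a)=c(\delta_a)f_a''\quad(a=1,2), \tag{11}$$
$$\sum_{a=1}^3\left(s_a\|f_a-\phi_a\|^2+\frac{\|f_a''\|^2}{s_a(\delta_a+1)^2}\right)\le\Lambda. \tag{12}$$

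*Proof.* Restrict $n$ to a subsequence along which $J_n$ is finite and $\frac n{2w}J_n\to\Lambda$.

*Step 1: averaging in time.* Let $\varepsilon:=s/n^2$, so that $\varepsilon=s_a/n_a^2$ for all three arms. Since $u$ is square integrable, $z:=A_\varepsilon x$ is well defined. Integration by parts gives $A_\varepsilon u=\varepsilon(z-x_0)$. Applying the Cauchy–Schwarz inequality to $A_\varepsilon u$ and to $A_\varepsilon(BLx)$, we get
$$\varepsilon\|z-x_0\|^2+\varepsilon^{-1}\|BLz\|^2\le\tfrac12J_n. \tag{13}$$
Since $J_n=O(1/n)$ and $\|x_0\|^2=O(n)$, it follows that
$$\|z\|=O(n^{1/2}),\qquad\|Lz\|=O(n^{-3/2}). \tag{14}$$

*Step 2: compactness.* Let $z_{a,k}$ and $x_{a,k}(t)$ be the averages of $z$ and $x(t)$ over layer $k$ of arm $a$. Put $z_{a,n_a+1}:=z_{a,n_a}$. For $1\le k\le n_a$, the average of $Lz$ over that layer is $2z_{a,k}-z_{a,k-1}-z_{a,k+1}$.

Let $F_a$ and $P_a$ be the piecewise linear interpolants on $[0,1]$ of the values
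$$F_a(k/n_a)=z_{a,k},\qquad P_a(k/n_a)=n_a(z_{a,k+1}-z_{a,k}),\qquad0\le k\le n_a .$$
In (13), discard the junction and apply Jensen's inequality to each layer. Multiply by $n/w$ and use $nw_a/w=n_a$. The result is
$$\sum_{a=1}^3\left(\frac{s_a}{n_a}\sum_{k=1}^{n_a}\big(z_{a,k}-x_{a,k}(0)\big)^2+\frac{\|P_a'\|^2}{s_a(\delta_a+1)^2}\right)\le\frac n{2w}J_n. \tag{15}$$
Thus $\|P_a'\|$ is bounded in $n$. As $P_a(1)=0$, the functions $P_a$ are uniformly bounded and equicontinuous. On $(k/n_a,(k+1)/n_a)$ we have $F_a'=P_a(k/n_a)$. Hence $F_a'-P_a\to0$ uniformly off the grid points, and the $F_a$ are uniformly Lipschitz. They are also uniformly bounded, by the first term of (15).

By the Arzelà–Ascoli theorem and weak compactness, along a further subsequence there are $f_a\in H^2(0,1)$ such that $F_a\to f_a$ and $P_a\to f_a'$ uniformly, and $P_a'\to f_a''$ weakly in $L^2$. In particular, $f_a'(1)=0$. Weak lower semicontinuity of the norm turns (15) into (12).

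*Step 3: the junction.* By (14), $z^\top Lz=O(1/n)$. So the difference of $z$ across every edge tends to zero. The junction is a path of fixed length, and therefore $f_1(0)=f_2(0)=f_3(0)$.

The sum of the entries of $Lz$ over the junction equals
$$-\sum_{a=1}^3w_a(z_{a,1}-z_{a,0})=-\frac wn\sum_{a=1}^3P_a(0).$$
By (14), this sum is $O(n^{-3/2})$. Hence $\sum_af_a'(0)=0$, which proves (10).

*Step 4: the differential equations.* Let $a\in\{1,2\}$, and let $\psi$ be a smooth function on $\mathbb R$ with compact support in $(0,1)$. Equation (9) holds in arm $a$ for $\rho<k\le n-\rho$. For large $n$, this range contains every $k$ with $\psi(k/n)\ne0$. Summation by parts gives
$$n\sum_{k=1}^n\psi(k/n)\,\dot x_{a,k}=\sum_{l=1}^\rho\mathcal K_l\eta_l, \tag{16}$$
where
$$\eta_l(t):=n\sum_{k=1}^n\Big(\psi\big(\tfrac{k+l}n\big)-2\psi\big(\tfrac kn\big)+\psi\big(\tfrac{k-l}n\big)\Big)x_{a,k}(t).$$
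The coefficient of $x_{a,k}(t)$ in $\eta_l$ is $n^{-1}l^2\psi''(k/n)+O(n^{-2})$. It follows that
$$\eta_l(0)=O(1),\qquad\int_0^\infty\dot\eta_l^2\,dt=O(J_n/n)=O(\varepsilon),\qquad A_\varepsilon\eta_l\to l^2\int_0^1\psi''f_a .$$
Now apply $A_\varepsilon$ to (16). The left-hand side becomes $\frac sn\sum_k\psi(k/n)(z_{a,k}-x_{a,k}(0))$, which tends to $s\int_0^1\psi(f_a-\phi_a)$. By Lemma 4, the right-hand side tends to $c(\delta_a)\int_0^1\psi''f_a$. Since $\psi$ is arbitrary, (11) follows. ∎

## V. Constraints on the Effective Gains

In this section we derive two conflicting requirements on the effective gains. Taken alone, each degree $\delta$ calls for a gain close to $1/(\delta+1)$. On the other hand, any two large degrees call for nearly equal gains.

The second requirement arises when arms 1 and 2 start with opposite states. Under a common gain, their effects on the junction cancel and arm 3 stays at rest. Unequal gains destroy this cancellation. The disagreement then enters arm 3, where the degrees are small and the state weight is large.

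Put $\omega:=\pi/2$ and $\sigma:=s/\omega^2$. As $m$ runs over the positive rationals, $\sigma$ runs over a dense subset of $(0,\infty)$.

We first record an estimate for arm 3. Since $f_3'(1)=0$, we have $|f_3'(\xi)|\le\|f_3''\|$ on $[0,1]$. Hence $|v|\le|f_3(\xi)|+\xi\|f_3''\|$, and integration gives $|v|\le\|f_3\|+\frac12\|f_3''\|$. By (12), $\|f_3\|^2+\frac19\|f_3''\|^2\le\Lambda$. Since $\pi^2+9(1+\pi/2)^2<70$, the Cauchy–Schwarz inequality yields
$$\big(\theta v-f_3'(0)\big)^2\le70\Lambda\qquad\text{for all }0\le\theta\le\pi. \tag{17}$$

**Lemma 6.** *Let $\Delta\ge4$, and suppose that $\mathcal R:=\mathcal R(\Delta)$ is finite. Then for $2\le\delta\le\Delta$ we have $c(\delta)>0$ and*
$$\mathcal R\ge\frac12\left((\delta+1)c(\delta)+\frac1{(\delta+1)c(\delta)}\right). \tag{18}$$
*Moreover, for $2\le\delta_1\le\delta_2\le\Delta$,*
$$\mathcal R\ge\frac{\delta_1+1}{140}\left(\frac{c(\delta_1)-c(\delta_2)}{c(\delta_1)+c(\delta_2)}\right)^2. \tag{19}$$

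*Proof.* Take $\phi_1(\xi)=\sin\omega\xi$ and $\phi_2=-\phi_1$. These functions vanish at $0$, are symmetric about $1$, and sum to zero. Therefore $Lx_0=\lambda_nx_0$ at every node of $\mathcal G_n$, where $\lambda_n=2-2\cos\big(\omega/(n+\frac12)\big)$. It follows that $J_c=\lambda_n\|x_0\|\|Bx_0\|$.

Put $b:=1/(\delta_1+1)$. We have $n^2\lambda_n\to\omega^2$, $\|x_0\|^2/(wn)\to1$ and $\limsup\|Bx_0\|/\|x_0\|\le b$. Hence
$$\Lambda\le\tfrac12\omega^2b\,\mathcal R, \tag{20}$$
and Proposition 5 applies for every rational $m>0$.

To prove (18), let $\delta_1=\delta_2=\delta$ and $c:=c(\delta)$. The function $f:=(f_1-f_2)/2$ satisfies
$$s(f-\phi_1)=cf'',\qquad f(0)=f'(1)=0.$$
Let $p:=2\int_0^1f\phi_1$. Two integrations by parts give $2\int_0^1f''\phi_1=-\omega^2p$. Since $\|\phi_1\|^2=\frac12$, the differential equation implies $(\sigma+c)p=\sigma$. Projection onto $\phi_1$ gives
$$\sum_{a=1}^2\|f_a-\phi_a\|^2\ge2\|f-\phi_1\|^2\ge(1-p)^2,\qquad\sum_{a=1}^2\|f_a''\|^2\ge2\|f''\|^2\ge\omega^4p^2 .$$
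Substituting these bounds and $1-p=cp/\sigma$ into (12), we get $\Lambda\ge\omega^2p^2(c^2+b^2)/\sigma$. With (20), this yields
$$\mathcal Rb(\sigma+c)^2\ge2\sigma(c^2+b^2).$$
By continuity, this inequality holds for all $\sigma>0$. If $c<0$, it fails at $\sigma=-c$. If $c=0$, it fails for small $\sigma$. Thus $c>0$, and the choice $\sigma=c$ gives (18).

To prove (19), write $c_a:=c(\delta_a)$ and choose $m$ such that $\sigma\le\min(c_1,c_2)$. Put
$$p_a:=\frac\sigma{\sigma+c_a},\qquad\mu_a:=\sqrt{s/c_a}\le\omega .$$
The unique solution of (11) with $f_a(0)=v$ and $f_a'(1)=0$ is
$$f_a(\xi)=p_a\phi_a(\xi)+v\,\frac{\cosh(\mu_a(1-\xi))}{\cosh\mu_a}.$$
The last condition in (10) now reads
$$\omega(p_1-p_2)=\theta v-f_3'(0),\qquad\theta:=\mu_1\tanh\mu_1+\mu_2\tanh\mu_2\le\pi .$$
From (17) and (20) we obtain $(p_1-p_2)^2\le35b\mathcal R$. As $\sigma$ increases to $\min(c_1,c_2)$, the quantity $|p_1-p_2|$ tends to $|c_1-c_2|/(2(c_1+c_2))$. This proves (19). ∎

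A different initial state gives a bound relative to the unconstrained optimum.

**Lemma 7.** *For $\Delta\ge4$, every local protocol satisfies $\mathcal R^*(\Delta)\ge(\Delta+1)/120$.*

*Proof.* We may assume that $\mathcal R^*:=\mathcal R^*(\Delta)$ is finite. Then $\mathcal R(\Delta)$ is finite too, and $c:=c(\Delta)>0$ by Lemma 6. Take $\delta_1=\delta_2=\Delta$, $b:=1/(\Delta+1)$ and $\phi_1(\xi)=\phi_2(\xi)=1-\cos\pi\xi$.

These profiles also vanish at $0$ and are symmetric about $1$. On layer $k\ge1$ of arms 1 and 2, the entries of $Lx_0$ are therefore $-n^{-2}(\pi^2\cos(\pi k/n)+o(1))$, uniformly in $k$. They are $O(n^{-2})$ on the junction and zero on arm 3. Thus $\|x_0\|^2\sim3wn$ and $\|BLx_0\|^2\sim b^2\pi^4wn^{-3}$. By (3),
$$\Lambda\le\tfrac12\sqrt3\,\pi^2b\,\mathcal R^* .$$

Choose $m$ such that $\sigma\le c$, and put $p:=\sigma/(\sigma+4c)$ and $\mu:=\sqrt{s/c}\le\omega$. By (10) and (11),
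$$f_1(\xi)=f_2(\xi)=1-p\cos\pi\xi+(v-1+p)\frac{\cosh(\mu(1-\xi))}{\cosh\mu}.$$
With $\theta:=2\mu\tanh\mu\le\pi$, the last condition in (10) becomes $\theta(1-p)=\theta v-f_3'(0)$. Hence (17) gives
$$\theta^2(1-p)^2\le35\sqrt3\,\pi^2b\,\mathcal R^*\le600\,b\,\mathcal R^* .$$
As $\sigma$ increases to $c$, the left-hand side tends to $\big(\frac45\pi\tanh\frac\pi2\big)^2>5$. ∎

## VI. The Price of Local Computation

Combining the two constraints of Lemma 6 leads to our main theorem.

**Theorem 8.** *Consider the cost functional (1) and local protocols in the sense of Definition 1.*

*(i) For every $\Delta\ge4$, every local protocol, even one designed for this $\Delta$, satisfies*
$$\mathcal R(\Delta)\ge\tfrac1{19}(\Delta+1)^{1/3}.$$
*Protocol (6) satisfies $\mathcal R(\Delta)\le\frac32(\Delta+1)^{1/3}$.*

*(ii) Every fixed local protocol satisfies*
$$\mathcal R(\Delta)\ge\frac{\Delta}{1120\log_2^2\Delta}\quad\text{for infinitely many }\Delta .$$
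*Protocol (7) satisfies $\mathcal R(\Delta)\le50(\Delta+1)/\log_2^2(\Delta+1)$ for all $\Delta$.*

*(iii) For every $\Delta\ge4$, every local protocol satisfies $\mathcal R^*(\Delta)\ge(\Delta+1)/120$. Protocols (6) and (7) satisfy $\mathcal R^*(\Delta)\le\Delta+1$.*

*Proof.* The upper bounds were shown in Propositions 2 and 3. The lower bound in (iii) is Lemma 7.

For (i), we may assume that $\mathcal R:=\mathcal R(\Delta)$ is finite. By (18), $\mathcal R\ge1$. Let $\delta:=\lceil560\mathcal R\rceil$, so that
$$560\mathcal R<\delta+1\le562\mathcal R .$$
If $\delta>\Delta$, then $\Delta+1\le562\mathcal R\le(19\mathcal R)^3$, as required. Otherwise, apply (19) to the degrees $\delta$ and $\Delta$. It gives $|c(\delta)-c(\Delta)|\le\frac12(c(\delta)+c(\Delta))$, and hence $c(\delta)\le3c(\Delta)$. Using (18) at both degrees, we find
$$\frac1{2\mathcal R(\delta+1)}\le c(\delta)\le3c(\Delta)\le\frac{6\mathcal R}{\Delta+1}.$$
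Therefore $\Delta+1\le12\mathcal R^2(\delta+1)\le6744\mathcal R^3<(19\mathcal R)^3$.

For (ii), suppose that the claim is false. Then there is $k_0\ge2$ such that $\mathcal R(2^k)\le2^k/(1120k^2)$ for all $k\ge k_0$. For such $k$, apply (19) with $\delta_1=2^{k-1}$ and $\delta_2=\Delta=2^k$. This gives
$$\frac{|c(2^{k-1})-c(2^k)|}{c(2^{k-1})+c(2^k)}\le\frac1{2k},$$
so that $(2k+1)c(2^k)\ge(2k-1)c(2^{k-1})$. The positive sequence $(2k+1)c(2^k)$, $k\ge k_0$, is thus nondecreasing. However, (18) gives $c(2^k)\le1/(560k^2)$, so this sequence tends to zero. We have reached a contradiction. ∎

We can now place the protocol of [1] relative to these bounds.

**Theorem 9.** *Let $\gamma,T>0$ and $h:=1-e^{-\gamma T}$. For all $\Delta\ge8$, protocol (4) satisfies*
$$\frac1{560}\left\lfloor\frac{\Delta+1}3\right\rfloor\le\mathcal R(\Delta)\le\mathcal R^*(\Delta)\le\frac{T(1+\gamma^2)}{4h(1-h)}(\Delta+1).$$

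*Proof.* The matrix $BL$ is self-adjoint for the inner product $y^\top B^{-1}y'$. Its eigenvalues $\lambda_j$ lie in $[0,2]$ by Gershgorin's theorem. Let $\alpha_j$ be the coordinates of $x_0$ in an eigenbasis that is orthonormal for this inner product. Then $x_0^\top Lx_0=\sum_j\lambda_j\alpha_j^2$.

We have $\|y\|^2\le\frac12y^\top B^{-1}y$ for every $y$, and $|1-(1-e^{-\gamma\tau})\lambda_j|\le1$. Hence (4) gives
$$J\le\frac{T(1+\gamma^2)}2\sum_{j:\lambda_j>0}\lambda_j^2\alpha_j^2\sum_{k=0}^\infty(1-h\lambda_j)^{2k}=\frac{T(1+\gamma^2)}2\sum_j\frac{\lambda_j\alpha_j^2}{h(2-h\lambda_j)}.$$
The upper bound follows from $2-h\lambda_j\ge2(1-h)$ and (3).

By (4), the effective gain is $c(\delta)=h/(T(\delta+1))$. Take $\delta_1:=\lfloor(\Delta+1)/3\rfloor-1\ge2$ and $\delta_2:=\Delta$. Then $c(\delta_1)\ge3c(\delta_2)$, and (19) gives the lower bound. ∎

**Remark 10.** The lower bound in Theorem 9 does not depend on $\gamma$ or $T$. Tuning the sampling period and the discount factor, even as functions of $\Delta$, therefore cannot remove the linear loss. A common gain chosen from $\Delta$ is not sufficient to reach the exponent $1/3$ either. Indeed, for $u=-gLx$ we have $c(\delta)=g$, and (18) at $\delta=2$ and $\delta=\Delta$ gives $\mathcal R(\Delta)^2\ge(\Delta+1)/12$.

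**Remark 11.** The lower bounds hold for every finite radius, and use networks whose size is allowed to depend on the protocol. They do not cover nonlinear or adaptive laws, gains that depend on the initial state, or agents with identifiers. Some restriction on the time dependence of the gains is necessary. For example, diagonalizing $LB^2L$ shows that $u=-2tLB^2Lx$ has cost
$$J^*\int_0^\infty(1+4\tau^2)e^{-2\tau^2}d\tau=\sqrt{\pi/2}\,J^* .$$
This law has unbounded gains and relies on a common starting time, which is not available in the plug-and-play operation envisaged in [1].

## VII. Example

Consider a star with $n=999$ leaves, and let $\Delta=999$. The center starts at $1$ and the leaves start at $0$. Up to a multiple of $\mathbf 1$, this state is an eigenvector of $L$ with eigenvalue $n+1$. Hence
$$J_c=\sqrt{\frac{nE}{n+1}}\approx15.83,\qquad E:=\|BLx_0\|^2=\frac{n^2}{(n+1)^2}+\frac n4 .$$
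Let $u=-CLx$ have gain $C_0$ at the center and $C_1$ at the leaves. The difference between the center and a leaf decays at rate $nC_0+C_1$, so
$$J=\frac{E+n^2C_0^2+nC_1^2}{2(nC_0+C_1)}.$$
For comparison, on the complete graph with $1000$ nodes, a common gain $g$ gives $J/J_c=\frac12\big(1000g+(1000g)^{-1}\big)$ for every $x_0\notin\operatorname{im}(\mathbf 1)$.

The table lists the values of $J/J_c$ obtained from these formulas. Its first row is the law $u=-\gamma BLx$ that results from (4) as $T\to0$, with the best value $\gamma=1$.

| Protocol | Star | Complete graph |
|---|---|---|
| Fast sampling limit of (4) | 10.57 | 1.00 |
| Protocol (6) | 1.29 | 5.05 |
| Protocol (7) | 3.86 | 5.08 |

The new protocols give up some performance on the complete graph and gain on the star. By Proposition 2, the ratio for protocol (6) is at most $15$ on every graph with degrees up to $999$, whatever its size and initial state.

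## VIII. Conclusion

We have determined how far the decentralized design of [1] can be improved within the class of linear local protocols of Definition 1. Relative to the centrally optimized diffusive gain, that design loses a factor of order $\Delta$. Without a degree bound, the loss can be reduced for all large $\Delta$ by a factor of order $\log^2\Delta$, and by no larger order. With a degree bound, the optimal loss has order $\Delta^{1/3}$. Relative to the unconstrained optimum, the order $\Delta$ cannot be improved. In each case a static nearest neighbor law attains the optimal order, so a larger radius, sampling and stable filtering do not improve it. We have not optimized the constants, and their sharp values remain open.
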